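# GAUSSIAN LEVEL FLUCTUATIONS FOR DETERMINISTIC PLUS HAAR-ROTATED HAMILTONIANS, UNIFORMLY IN BOTH SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothed level correlations of $H=H_0+UBU^*$, where $U$ is an $N\times N$ Haar unitary or orthogonal matrix. Let $n$ be the number of levels that free convolution assigns to the smoothing window. For $n\ge C(\log N)^4$ we prove that the connected two-point Green's function is given by a compact logarithmic formula, of the kind conjectured by Brézin, Hikami and Zee, with error $C(\log N)^4/n$ in units of the window. Linear statistics of class $C^3$ are Gaussian up to an error $C(\log N)^8/n$. The constant is absolute, and nothing is assumed about $H_0$, $B$ or the position of the window. The bulk, the edges and the cusps are thus covered by one estimate, down to logarithmic factors of the local level spacing.

## 1. Introduction

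Let $H=H_0+\varphi$ be an $N\times N$ Hamiltonian, complex Hermitian ($\beta=2$) or real symmetric ($\beta=1$). The matrix $H_0$ is deterministic, and the law of $\varphi$ is invariant under conjugation. Conditionally on its eigenvalues, $\varphi=UBU^*$ with $B$ fixed and $U$ Haar distributed on $U(N)$ or $O(N)$. We work with this conditional law. The connected two-point Green's function is

$$N^2G_{2c}(z,z')=\operatorname{Cov}\Big(\operatorname{Tr}\frac1{z-H},\operatorname{Tr}\frac1{z'-H}\Big),\tag{1.1}$$

with no complex conjugation in the covariance.

The density of levels is approximated by the free convolution $\mu=\mu_{H_0}\boxplus\mu_B$ of the two empirical spectral measures [2]. Its Green's function $G(z)=\int(z-x)^{-1}d\mu(x)$ is described by subordination [3]. There are analytic maps $\omega_1,\omega_2$ of $\mathbb C^+$, with $\operatorname{Im}\omega_j\ge\operatorname{Im}z$ and $\omega_j(z)\sim z$ at infinity, such that

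$$G=\Big\langle\frac1{\omega_1-H_0}\Big\rangle=\Big\langle\frac1{\omega_2-B}\Big\rangle=\frac1{\omega_3},\qquad \omega_3=\omega_1+\omega_2-z.\tag{1.2}$$

Here $\langle X\rangle=N^{-1}\operatorname{Tr}X$. We extend these functions to $\mathbb C^-$ by reflection. A prime always means evaluation at $z'$, and derivatives are written $\partial$. Put

$$C(z,z')=\log\frac{(\omega_1-\omega_1')(\omega_2-\omega_2')}{(z-z')(\omega_3-\omega_3')},\qquad n(E+i\eta)=N\int\frac{\eta^2\,d\mu(x)}{(x-E)^2+\eta^2}.\tag{1.3}$$

The branch is fixed in Section 2. The number $n$ counts the levels in a Lorentzian window of width $|\eta|$ at $E$.

Brézin, Hikami and Zee [1] wrote $G_{2c}$ as the mixed derivative of a logarithm for Gaussian $\varphi$, and to first order in a quartic coupling. They conjectured that such a form, and its universal double pole, persist for every $H_0$ and every potential.

Two regimes are understood for general $B$. At a fixed distance from the spectrum, the kernel (1.3) is obtained in [4,5]. Bao, Schnelli and Xu [6] reached mesoscopic windows in the regular bulk, using the local law of [7]. They assume bounded matrices, convergent spectral measures and a non-vanishing derivative of the limiting Green's function. At a square-root edge they reach $\eta\gg N^{-2/5}$, and they leave the full range $\eta\gg N^{-2/3}$ open [6, Remark 2.7]. Among related results, unsmoothed bulk correlations are treated in [8] under regularity assumptions, and local laws uniform in $H_0$ are proved in [9] for Wigner disorder.

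We show that the formula needs only one condition: the window must contain enough levels.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $N\ge2$, all $H_0$ and $B$, and all non-real $z,z'$ with $n_*=\min(n(z),n(z'))\ge C_0(\log N)^4$,*

$$\Big|N^2G_{2c}(z,z')-\frac2\beta\,\partial_z\partial_{z'}C(z,z')\Big|\le\frac{C_0(\log N)^4}{n_*\,|\operatorname{Im}z\,\operatorname{Im}z'|}.$$

The same kernel governs the whole distribution. Call a real $C^3$ function $f$ *adapted to* $E+i\eta$ if it is supported in $[E-\eta,E+\eta]$ and $\eta^p|\partial^pf|\le1$ for $0\le p\le3$. Extend it by

$$\tilde f(x+is)=\big(f+is\,\partial f-\tfrac12s^2\partial^2f\big)(x)\,\chi(s/\eta),$$

where $\chi$ is a fixed even smooth cutoff, supported in $[-1,1]$ and equal to 1 near 0. Sums of such functions are extended term by term. Define

$$\begin{aligned}\mathcal V(f)&=\frac2{\beta\pi^2}\iint\bar\partial\tilde f(z)\,\bar\partial\tilde f(z')\,\partial_z\partial_{z'}C\;d^2z\,d^2z',\\ m(f)&=-\frac1\pi\int\bar\partial\tilde f\;\partial b\;d^2z,\qquad b(z)=\Big(\frac12-\frac1\beta\Big)C(z,z).\end{aligned}\tag{1.4}$$

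**Theorem 2.** *Let $N\ge2$, and let $H_0$ and $B$ be arbitrary. Let $f=f_1+\dots+f_k$ with $f_j$ adapted to $z_j$, and put $n_*=\min_jn(z_j)$. Let $\mathcal Z$ be Gaussian with mean $m(f)$ and variance $\mathcal V(f)$. For every $\Phi\in C^2(\mathbb R)$ with $|\partial\Phi|,|\partial^2\Phi|\le1$,*

$$\Big|\mathbb E\,\Phi\Big(\operatorname{Tr}f(H)-N\int f\,d\mu\Big)-\mathbb E\,\Phi(\mathcal Z)\Big|\le\frac{C_0k^2(\log N)^8}{n_*}.$$

At a square-root edge $n\asymp N\eta^{3/2}$, so the error tends to zero for $\eta\ge N^{-2/3}(\log N)^6$. This covers the range left open in [6], for $C^3$ test functions. At a cubic-root cusp $n\asymp N\eta^{4/3}$, and $\eta\ge N^{-3/4}(\log N)^7$ suffices.

The idea is the following. Up to a deterministic factor, $\det(z-H)$ equals $\det(1-SUTU^*)$ with $S$ and $T$ traceless. We switch on the product gradually while $U$ performs a Brownian motion on the group. At the right switching rate the drift of the logarithm is quadratic in the fluctuations, so the logarithm is nearly a martingale. The subordination equations are never inverted, and their instability at edges and cusps does not enter.

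Several ingredients are borrowed. The factorization comes from free probability [10], and the Brownian conjugation is the matrix version of Voiculescu's liberation process [11]. Following resolvents along characteristics goes back to Pastur and is developed in [12]. Our matrix weights are suggested by [13].

## 2. The determinant and the circle product

We write $\ell=\log N$, and $\lesssim$ hides absolute constants only. We may assume $N$ large, since $n\le N$ and $C_0$ can be increased. *With high probability* means with probability $1-O(e^{-c\ell^2})$. For $N\times N$ matrices and block matrices, $\|X\|$ is the operator norm and $\|X\|_2^2=N^{-1}\operatorname{Tr}X^*X$. For matrices of fixed size, $|X|$ is the Frobenius norm.

By (1.2), the matrices

$$S=\frac{\omega_3}{\omega_1-H_0}-1,\qquad T=\frac{\omega_3}{\omega_2-UBU^*}-1$$

are traceless, and

$$(\omega_1-H_0)(1-ST)(\omega_2-UBU^*)=\omega_3(z-H).\tag{2.1}$$

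The resolvent identity gives $1+\langle SS'\rangle=(\omega_3-\omega_3')/(\omega_1-\omega_1')$, and likewise for $T$. These traces are centred versions of the circle product of [1]. It follows that

$$C=-\log(1-\Gamma),\qquad\Gamma(z,z')=\langle SS'\rangle\langle TT'\rangle.\tag{2.2}$$

For $\eta=\operatorname{Im}z>0$ and $v_j=\operatorname{Im}\omega_j$, put

$$\varepsilon=1-\Gamma(z,\bar z)=\frac{\eta v_3}{v_1v_2}\in(0,1],\qquad r=\frac{|\omega_3|}{\sqrt{v_1v_2}}\ge1.$$

These two parameters determine the number of levels:

$$n=N\varepsilon/r^2.\tag{2.3}$$

We have $|\Gamma|^2\le(1-\varepsilon)(1-\varepsilon')<1$, and we use the principal logarithm in (2.2).

The series $C=\sum_k\Gamma^k/k$ represents $C(z,z')$ as the scalar product of $\Psi(z)$ and $\Psi(\bar z')$, where $\Psi=\bigoplus_kk^{-1/2}(S\otimes T)^{\otimes k}$. In particular $\mathcal V(f)\ge0$. Moreover

$$|\partial_z\partial_{z'}C|\le|\operatorname{Im}z\,\operatorname{Im}z'|^{-1},\qquad|\partial b|\lesssim|\operatorname{Im}z|^{-1}.\tag{2.4}$$

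For $z'=\bar z$ the first bound follows from the Schwarz–Pick lemma, applied to each factor in (1.3). The Cauchy–Schwarz inequality extends it to all $z'$. The second bound holds because $\operatorname{Im}b$ is bounded.

We shall see that $\det(1-u^2ST)\ne0$ for $0\le u\le1$. Define $L(z)=\log\det(1-ST)$ by continuation from $u=0$. It is analytic in $z$, and (2.1) and (1.2) give

$$\partial L(z)=\operatorname{Tr}(z-H)^{-1}-NG(z).\tag{2.5}$$

Both theorems follow from the next statement, which is proved in Sections 3–7.

**Proposition 3.** *One can realize $U$ together with continuous martingales $M_t(z)$, in a common filtration and starting at 0, whose terminal values have the following property. If $n_*=\min(n(z),n(z'))\ge\ell^4$, then with high probability*

$$|L(z)-b(z)-M(z)|\lesssim\frac{\ell^4}{n(z)},\qquad\Big|[M(z),M(z')]-\frac2\beta C(z,z')\Big|\lesssim\frac{\ell^4}{n_*}.$$

## 3. A two-by-two Green's function

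This section is deterministic. Fix $z\in\mathbb C^+$ and $0\le u<1$. Put

$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Pi=\begin{pmatrix}0&0\\0&1\end{pmatrix},$$

$$\mathcal D=\operatorname{diag}(D_1,D_2)=\operatorname{diag}\big(\sqrt{v_1/v_2}\,S,\ \sqrt{v_2/v_1}\,T\big),\qquad\mathcal G=(1-u\mathcal D\sigma)^{-1}\mathcal D.$$

Then $\det(1-u\mathcal D\sigma)=\det(1-u^2ST)$. On block matrices $\langle\cdot\rangle$ acts blockwise. We write $\mathfrak g=\langle\mathcal G\rangle$ and $\xi=N\mathfrak g$. These $2\times2$ matrices are symmetric, by cyclicity of the trace. In the lower half-plane we set $\mathcal D(\bar z)=\mathcal D(z)^*$. Then $\mathcal G(\bar z)=\mathcal G(z)^*$, and all the estimates below carry over.

Let $q_j=\sqrt{\eta/v_j}$ and $q=(q_1,q_2)^T$, so that $1-\varepsilon=(1-q_1^2)(1-q_2^2)$. The resolvent $R=(\omega_1-H_0)^{-1}$ satisfies $R^*-R=2iv_1R^*R$. This identity and its analogue for $B$ become

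$$\mathcal D^*\mathcal D=\mathcal D\mathcal D^*=\mathbf s+\kappa\mathcal D+\mathcal D^*\kappa^*,\tag{3.1}$$

where

$$\mathbf s=\operatorname{diag}(1-q_2^2,\,1-q_1^2),\qquad\kappa=\operatorname{diag}(\kappa_1,\kappa_2),\qquad\kappa_j=\frac{i\bar\omega_3-2v_j}{2\sqrt{v_1v_2}}.$$

One checks that $\kappa^*\kappa+\mathbf s=r^2/4$ and $\kappa_1+\bar\kappa_2=-q_1q_2$. In particular $\|\mathcal D\|\le r$ and $\|D_j\|_2\le1$.

Inserting $\mathcal G=\mathcal D(1+u\sigma\mathcal G)=(1+u\mathcal G\sigma)\mathcal D$ into (3.1) gives the Ward identities

$$\mathcal G^*Y\mathcal G=\mathbf s+\mathbf b\mathcal G+(\mathbf b\mathcal G)^*,\qquad\mathcal GY\mathcal G^*=\mathbf s+\mathcal G\mathbf b^T+(\mathcal G\mathbf b^T)^*.\tag{3.2}$$

Here $\mathbf b=u\mathbf s\sigma+\kappa$ and, with $a=1-u^2$,

$$Y=1-u^2\sigma\mathbf s\sigma-u\sigma\kappa-u\kappa^*\sigma=a+u^2qq^T+u(1-u)q_1q_2\,\sigma.$$

Since $q_1q_2\le\varepsilon\le|q|^2$,

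$$Y\ge a(1-\varepsilon/2)+u^2qq^T>0.\tag{3.3}$$

If $\psi=u\mathcal D\sigma\psi$, then (3.1) gives $\psi^*Y\psi=0$. Hence $\mathcal G$ is well defined. At $u=1$, invertibility follows from (2.1).

The matrix $Y$ degenerates in one direction as $u\to1$, and we give this direction a weight. Let $e_+=q/|q|$, and complete it to a positively oriented real orthonormal basis $(e_+,e_-)$. Put

$$y=\max(a,\varepsilon/2),\qquad\theta=(a/y)^{1/4},\qquad P=e_+e_+^T+\theta e_-e_-^T,$$

and write $\hat{\mathcal G}=P\mathcal GP$ and $\hat\xi=P\xi P$. We shall often use $PJP=\theta J$ and $\theta^2\sqrt y=\sqrt a$. A *plus block* is a block, in this basis, with at least one index $+$.

**Lemma 4.** *(i) We have $\|\mathcal G_{++}\|\lesssim r/y$ and $\|\hat{\mathcal G}\|\lesssim r/\sqrt{ya}$. The plus blocks of $\hat{\mathcal G}$ have norm $\lesssim\theta r/\sqrt{ya}$.*

*(ii) Both $\langle\mathcal G^*\mathcal G\rangle$ and $\langle\mathcal G\mathcal G^*\rangle$ are at most $\dfrac{1+4r|\xi|/N}{a(1-\varepsilon/2)}$.*

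*(iii) If $|\xi|\le N/r$, then $\|\mathcal G\|_2\lesssim a^{-1/2}$. Moreover $\hat{\mathcal G}$ and the plus blocks of $\mathcal G$ have $\|\cdot\|_2\lesssim y^{-1/2}$.*

*Proof.* In the new basis, (3.3) gives $Y\gtrsim\operatorname{diag}(y,a)$. Also $\|\mathbf b\|\le2r$. At $u=1$ the vector $q^T$ is a left eigenvector of $\mathbf b$, with eigenvalue $(i\bar\omega_3-2\eta)/(2\sqrt{v_1v_2})$. Hence $|\mathbf b_{+-}|\le1-u\le a$.

For a unit vector $x$, the $++$ block of the first identity in (3.2) now gives

$$y|\mathcal G_{++}x|^2+a|\mathcal G_{-+}x|^2\lesssim1+r|\mathcal G_{++}x|+a|\mathcal G_{-+}x|.$$

The left side is therefore $\lesssim r^2/y$. The second identity treats $\mathcal G_{+-}$ in the same way. The full identity gives $\|\mathcal G\|\lesssim r/a$. Multiplying by the weights proves (i). Parts (ii) and (iii) follow by applying $\langle\cdot\rangle$ to both identities. ∎

## 4. Equations of motion

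We take $\beta=2$ until Section 7. Let $W=\sum_kW_kb_k(t)$ be a Hermitian Brownian motion, with independent standard real Brownian motions $b_k$, normalized by

$$\sum_kW_kXW_k=\langle X\rangle,\qquad\sum_k\operatorname{Tr}(W_kX)\operatorname{Tr}(W_k\tilde X)=\langle X\tilde X\rangle.\tag{4.1}$$

Let $dU=i\,dW\,U-\frac12U\,dt$ for $t_0=-8\ell\le t\le t_1=-N^{-4}$, started from Haar measure. This process is stationary, and we build $H$ from $U_{t_1}$. At the same time we let $u=e^{t/2}$. Then $\dot a=-u^2$ and $\int dt/a\lesssim\ell$.

For a $2\times2$ matrix $X$, let $\mathcal O(X)$ be its off-diagonal part in the original basis, and let $\mathcal J(X)=JXJ^T$. Put $L_t=\log\det(1-u^2ST)$ and $Q=\mathcal G_{21}-\mathcal G_{12}=\mathcal G_{-+}-\mathcal G_{+-}$. The martingale part of $d\mathcal G$ is

$$i\big(\Pi\,dW\,\mathcal G-\mathcal G\,dW\,\Pi+u\,\mathcal GJ\,dW\,\mathcal G\big),\tag{4.2}$$

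and we write $dm$ for the martingale terms that it induces. Appendix A shows that

$$dL_t=dM-\frac{u^2}N\det\xi\;dt,\qquad dM=-iu\operatorname{Tr}(Q\,dW),\tag{4.3}$$

$$d\xi=dm+\Big[-\frac12\mathcal O(\xi)+u^2\langle\mathcal G\mathcal J(\xi)\mathcal G\rangle+\frac uN(\det\xi)\,\sigma\Big]dt.\tag{4.4}$$

For two points, define the linear map $\mathcal K(X)=\langle\mathcal GX\mathcal G'\rangle$ on $2\times2$ matrices. It satisfies

$$d\mathcal K=dm+\Big[-\frac12(\mathcal O\mathcal K+\mathcal K\mathcal O)+u^2\mathcal K\mathcal J\mathcal K+\mathcal R\Big]dt.\tag{4.5}$$

With $E_L=\Pi+u\mathcal GJ$ and $E_R=\Pi-uJ\mathcal G$, the remainder is

$$\begin{aligned}\mathcal R(X)={}&\langle E_L\mathfrak gE_RX\mathcal G'\rangle-\langle E_L\mathfrak gX\Pi\mathcal G'\rangle+u\,\mathfrak gJ\mathcal K(X)\Pi\\&+\langle\mathcal GXE_L'\mathfrak g'E_R'\rangle-\langle\mathcal G\Pi X\mathfrak g'E_R'\rangle-u\,\Pi\mathcal K(X)J\mathfrak g'.\end{aligned}\tag{4.6}$$

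We say that a martingale has *strength* $\lesssim K$ if its quadratic variation grows at a rate $\lesssim K^2$. Thus $\operatorname{Tr}(X\,dW)$ has strength $\lesssim\|X\|_2$.

**Lemma 5.** *Suppose that, up to a stopping time, a vector-valued process satisfies $dX=dm+(A_1+A_2)\,dt$, where*

- *$\operatorname{Re}(X,A_1)\le p(t)|X|^2$, with $p\ge0$ deterministic and $\int p\,dt\lesssim1$;*
- *$|A_2|\lesssim K_1/a$, and $m$ has strength $\lesssim K_2/\sqrt a$, for constants $K_1,K_2>0$.*

*Then, with high probability, $|X|\lesssim|X_{t_0}|+K_1\ell+K_2\ell^{3/2}$ up to that time.*

*Proof.* By Itô's formula, $V=(|X|^2+K_2^2)^{1/2}$ has drift at most $pV+O((K_1+K_2)/a)$. Its martingale part has quadratic variation $\lesssim K_2^2\ell$, so its supremum is $\lesssim K_2\ell^{3/2}$ with high probability. Apply Gronwall's inequality. ∎

## 5. One-point Green's function

**Proposition 6.** *If $n(z)\ge\ell^4$, then with high probability*

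$$|\hat\xi|\le\ell^2r/y\quad\text{and}\quad|\xi|\le N/r\qquad\text{for all }t\in[t_0,t_1].\tag{5.1}$$

*Proof.* At $t_0$ we have $u=N^{-4}$, and $r^2\le N$ by (2.3). Thus $\|\mathcal G-\mathcal D\|\lesssim N^{-3}$ and $|\xi|\lesssim N^{-2}$. Stop when one of the inequalities in (5.1) first becomes an equality. Until then, all of Lemma 4 applies.

*The noise.* By (4.2), the entries of $dm$ have the form $\operatorname{Tr}(X\,dW)$. Here $X$ is a combination of single blocks and of the products $\mathcal G_{-j}\mathcal G_{i+}$ and $\mathcal G_{+j}\mathcal G_{i-}$. Every such product contains a plus block, which we bound in operator norm. For $\hat\xi$ we use Lemma 4(i), and for $\xi$ we use $\|\cdot\|\le\sqrt N\|\cdot\|_2$. The strengths are

$$\lesssim\frac r{y\sqrt a}\ \text{ for }\hat\xi,\qquad\lesssim\sqrt{\frac N{ya}}\ \text{ for }\xi.\tag{5.2}$$

*The determinant.* Since $\det\xi=\theta^{-2}\det\hat\xi$, equation (2.3) gives

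$$\frac{|\det\xi|}N\lesssim\frac{\ell^4}n\,\frac{\varepsilon}{y^2\theta^2}\lesssim\frac1{ya}.\tag{5.3}$$

We apply Lemma 5 to $X=y\hat\xi$, with $K_1=K_2=r$ and with the determinant term as $A_2$. It remains to find $p$.

*The range $a\ge\varepsilon/2$.* Here $P=1$ and $y=a$. Lemma 4(ii) and (5.1) give

$$\langle\mathcal G^*\mathcal G\rangle,\ \langle\mathcal G\mathcal G^*\rangle\le\frac1a+O\Big(\frac\varepsilon{a^2}\Big).\tag{5.4}$$

Consequently

$$\big|\operatorname{Tr}\xi^*\langle\mathcal G\mathcal J(\xi)\mathcal G\rangle\big|\le\|\mathcal G\xi^*\|_2\,\|\mathcal G\mathcal J(\xi)\|_2\le\big(a^{-1}+O(\varepsilon a^{-2})\big)|\xi|^2.$$

The leading term is cancelled exactly by $\dot y/y=-u^2/a$. The term $-\mathcal O/2$ is dissipative. So we may take $p=O(u^2\varepsilon/a^2)$, whose integral is $O(1)$.

*The range $a<\varepsilon/2$.* Now $y$ is constant and $\theta$ decreases, so differentiating $P$ gives a dissipative term. We have

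$$P\langle\mathcal G\mathcal J(\xi)\mathcal G\rangle P=\theta^{-2}\langle\hat{\mathcal G}\mathcal J(\hat\xi)\hat{\mathcal G}\rangle=O\big(|\hat\xi|/\sqrt{ya}\big).$$

The matrix $P\mathcal O(\xi)P$ obeys the same bound. Thus $p=O((\varepsilon a)^{-1/2})$, whose integral is again $O(1)$.

Lemma 5 yields $y|\hat\xi|\lesssim\ell^{3/2}r$. This strictly improves the first inequality in (5.1).

For the second inequality, note that $|\xi|\lesssim\ell^2r/\varepsilon$ in the first range. In the second range, removing the weights costs $\theta^{-2}$, so the drift of $\xi$ is $\lesssim\ell^2r/(\varepsilon a)$. Integrating and using (5.2), we obtain with high probability

$$|\xi|\lesssim\frac{\ell^3r}\varepsilon+\ell^{3/2}\sqrt{\frac N\varepsilon}=\frac Nr\Big(\frac{\ell^3}n+\frac{\ell^{3/2}}{\sqrt n}\Big).\tag{5.5}$$

The last factor is $O(\ell^{-1/2})$. Hence, with high probability, the process is never stopped. ∎

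We can now prove the first half of Proposition 3 for $\beta=2$, where $b=0$. We have $|L_{t_0}|\lesssim N^{-1}$. By (5.3), the drift in (4.3) integrates to $O(\ell^4/n)$, because $\int\varepsilon y^{-2}\theta^{-2}\,da\lesssim1$. Finally, at $t_1$,

$$L(z)-L_{t_1}=\log\det\big(1-(1-u)\mathcal G\sigma\big),$$

and $(1-u)\mathcal G$ has trace norm $\lesssim aN\|\mathcal G\|_2\lesssim N^{-1}$. Therefore $|L(z)-M(z)|\lesssim\ell^4/n$.

## 6. Two-point correlation function

Assume $n_*\ge\ell^4$, and order the two points so that $\varepsilon\le\varepsilon'$. Then $y\le y'$ and $\theta'\le\theta$.

Without noise and remainder, (4.5) has an explicit solution $\mathcal K^0$. It vanishes on off-diagonal matrices. On diagonal matrices, identified with $\mathbb C^2$, it is

$$\mathcal K^0=(1-u^2\Sigma\sigma)^{-1}\Sigma=\frac1{1-u^4\Gamma}\begin{pmatrix}\Sigma_1&u^2\Gamma\\u^2\Gamma&\Sigma_2\end{pmatrix}.\tag{6.1}$$

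Here $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $\Sigma_j=\langle D_jD_j'\rangle$, so $\Sigma_1\Sigma_2=\Gamma$. Since $|\Sigma_j|\le1$ and $|\Gamma|\le1-\varepsilon'/2$, we have

$$\|\mathcal K^0\|\le1/a,\qquad\|\mathcal K^0\|\lesssim1/y'.\tag{6.2}$$

Let $\mathcal P(X)=PXP'$. Put $\hat{\mathcal K}=\mathcal P\mathcal K\mathcal P$, so that $\hat{\mathcal K}(X)=\langle\hat{\mathcal G}X\hat{\mathcal G}'\rangle$. Define $\hat{\mathcal K}^0$ and $\hat{\mathcal R}$ likewise, and set

$$\Delta=\hat{\mathcal K}-\hat{\mathcal K}^0,\qquad w=\frac{y'\sqrt{ay'}}{\varepsilon'},\qquad\rho=\frac{\varepsilon'}{n_*y'}.$$

**Proposition 7.** *With high probability, $w|\Delta|\lesssim\ell^3/n_*$ on $[t_0,t_1]$.*

*Proof.* Stop if (5.1) fails at either point. By (2.3), both $r^2/(Ny)$ and $r'^2/(Ny')$ are at most $\rho$. Lemma 4 then gives

$$\|\hat{\mathcal G}\|,\quad\theta^{-1}\|\text{plus block of }\hat{\mathcal G}\|\ \lesssim\ \sqrt{N\rho/a},\tag{6.3}$$

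and the same bounds hold with primes.

*The noise.* The entries of the martingale part of $d\hat{\mathcal K}$ are $N^{-1}\operatorname{Tr}(X\,dW)$. The last term of (4.2) contributes to $X$ products of three blocks. One of them is a plus block, accompanied by its own factor $\theta^{-1}$ or $\theta'^{-1}$. Of the other two, one is unprimed and one is primed. We bound this last block in $\|\cdot\|_2$ and the first two by (6.3). The strength is

$$\lesssim\frac\rho{a\sqrt{y'}}=\frac1{n_*w\sqrt a}.\tag{6.4}$$

The other terms of (4.2) obey the same bound, since $\theta^{-1}$ and $\theta'^{-1}$ are at most $\sqrt{N\rho/a}$.

*The remainder.* We have $PE_LP^{-1}=P\Pi P^{-1}+u\theta^{-1}\hat{\mathcal G}J$. This matrix and $P^{-1}E_RP$ satisfy

$$\|\cdot\|\lesssim\frac r{\theta\sqrt{ya}},\qquad\|\cdot\|_2\lesssim\frac1{\theta\sqrt y}.$$

Also $|P\mathfrak gP|\le\ell^2r/(Ny)$ and $\theta\theta'\ge a$. After weighting, the first line of (4.6) is therefore

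$$\lesssim\frac{\ell^2r}{Ny}\Big(\frac ra+\frac1{\theta\theta'}\Big)\frac1{\sqrt{yy'}}\lesssim\frac{\ell^2\rho}{a\sqrt{ay'}}=\frac{\ell^2}{n_*wa}.\tag{6.5}$$

The second line is bounded in the same way.

*The linear terms.* Since $\mathcal P^{-1}\mathcal J\mathcal P^{-1}=\mathcal J/(\theta\theta')$, the quadratic term of (4.5) contributes

$$\frac{u^2}{\theta\theta'}\big(\hat{\mathcal K}\mathcal J\Delta+\Delta\mathcal J\hat{\mathcal K}^0\big)\tag{6.6}$$

to the drift of $\Delta$.

For $a\ge\varepsilon'/2$ we have $P=P'=1$. By (5.4) and Cauchy–Schwarz, $\|\mathcal K\|\le1/a+O(\varepsilon'/a^2)$. With (6.2), this bounds (6.6) by $u^2(2/a+O(\varepsilon'/a^2))|\Delta|$. The leading term is cancelled by $\dot w/w=-2u^2/a$, and the $\mathcal O$ terms are dissipative.

For $a<\varepsilon'/2$, the derivatives of $w$ and $\mathcal P$ are dissipative. Both $\hat{\mathcal K}$ and $\hat{\mathcal K}^0$ are $O((yy')^{-1/2})$. Thus (6.6) and the $\mathcal O$ terms are

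$$\lesssim\frac{|\Delta|}{\theta\theta'\sqrt{yy'}}\lesssim a^{-3/4}\varepsilon'^{-1/4}|\Delta|.$$

In both ranges the remaining coefficient has integral $O(1)$.

*The initial value.* Up to $O(N^{-3})$, the nonzero entries of $\Delta_{t_0}$ are $\langle D_1D_2'\rangle$ and $\langle D_2D_1'\rangle$. We use concentration of Haar measure [14]: a $K$-Lipschitz function on $U(N)$, or on a component of $O(N)$, deviates from its mean by $s$ with probability at most $2e^{-cNs^2/K^2}$. The metric is the Hilbert–Schmidt one. Our two functions have mean zero on each component, and $K\lesssim r/\sqrt N$. With high probability they are $\lesssim\ell r/N\le\ell\varepsilon'/n_*$. Hence $w|\Delta|\lesssim\ell/n_*$ at $t_0$.

Now apply Lemma 5 to $w\Delta$, with $K_1=\ell^2/n_*$ and $K_2=1/n_*$. Proposition 6 removes the stopping time. ∎

The bracket of $M(z)$ and $M(z')$ grows at the rate $-u^2\langle QQ'\rangle$, which is a linear function of $\mathcal K$. Its value at $\mathcal K^0$ is

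$$\frac{2u^4\Gamma}{1-u^4\Gamma}=-\frac d{dt}\log(1-u^4\Gamma).$$

This integrates to $C(z,z')+O(N^{-1})$.

Replacing $\mathcal G$ by $\hat{\mathcal G}$ multiplies $Q$ by $\theta$. Since $w\theta\theta'\ge a/2$, the error made in replacing $\mathcal K$ by $\mathcal K^0$ is

$$\lesssim\int\frac{|\Delta|}{\theta\theta'}\,dt\lesssim\frac{\ell^3}{n_*}\int\frac{dt}a\lesssim\frac{\ell^4}{n_*}.\tag{6.7}$$

This proves Proposition 3 for $\beta=2$.

## 7. The real symmetric case

Now the $W_k$ are imaginary and antisymmetric, and (4.1) is replaced by

$$\begin{aligned}\sum_kW_kXW_k&=\langle X\rangle+\frac{\langle X\rangle-X^T}{N-1},\\ \sum_k\operatorname{Tr}(W_kX)\operatorname{Tr}(W_k\tilde X)&=\frac{\operatorname{Tr}(X-X^T)\tilde X}{N-1}.\end{aligned}\tag{7.1}$$

In every real orthonormal basis of $\mathbb C^2$ we have $\mathcal G_{ij}^T=\mathcal G_{ji}$. The bounds on the strengths are unchanged. Since $Q^T=-Q$, the bracket is multiplied by $2N/(N-1)$. As $|C|\lesssim\ell$, this produces the factor $2/\beta$ with a negligible error.

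The correction in the first rule vanishes on scalars. It therefore creates new drift terms only where Appendix A contracts $\mathcal G$, $\mathcal G'$ or $\mathcal GX\mathcal G'$. We check that these terms fit the earlier estimates. Replacing a factor by its normalized trace does not affect the Hölder bounds used below.

*The equation for $\hat\xi$.* The new terms are $O(\theta^{-2})$ times normalized traces of at most three blocks of $\hat{\mathcal G}$. By Lemma 4 they are $\lesssim r/(ya)$, so they can be included in $A_2$.

*The bound (5.5).* The new three-block terms are the entries of $\langle\mathcal GJ\mathcal G^tJ\mathcal G\rangle$, where $t$ transposes each block. Each product either has $\mathcal G_{++}$ in the middle or contains two plus blocks. These two cases give $O(r/(ya))$ and $O(\sqrt N/(y\sqrt a))$ respectively. Shorter products give $O(1/a)$. The integral over $a<\varepsilon/2$ is $\lesssim\ell r/\varepsilon+\sqrt{N/\varepsilon}$, which is within (5.5).

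*The equation for $\hat{\mathcal K}$.* The new terms are $O(N^{-1}\theta^{-2})$, $O(N^{-1}(\theta\theta')^{-1})$ or $O(N^{-1}\theta'^{-2})$ times normalized traces of four blocks. Respectively one, two or three of the blocks are primed. A block that is absent because $\Pi$ occurs in its place counts as the identity.

We bound two blocks in $\|\cdot\|_2$, choosing primed ones as far as possible, and the other two by (6.3). Since $\theta^{-2}(yy')^{-1/2}=\theta'^{-2}/y'=(ay')^{-1/2}$, every term is $\lesssim\rho/(a\sqrt{ay'})$. This is within (6.5).

Propositions 6 and 7 thus remain valid. Finally, (4.3) acquires the drift

$$\frac{Nu^2}{N-1}\big(\langle\mathcal G_{11}\mathcal G_{22}\rangle-\langle\mathcal G_{12}\mathcal G_{21}\rangle-\det\mathfrak g\big).$$

The last term is negligible by (5.3). The first two equal $-\operatorname{Tr}(\mathcal GJ\mathcal G^tJ)/(2N)$. This is a linear function of $\mathcal K$ at $z'=z$, and the weights multiply it by $\theta^2$. As in (6.7), we may replace $\mathcal K$ by $\mathcal K^0$ at a cost $O(\ell^4/n)$. What remains is

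$$-\int\frac{u^4\Gamma(z,z)}{1-u^4\Gamma(z,z)}\,dt=-\frac12C(z,z)+O(N^{-1}).$$

This is $b(z)$, and Proposition 3 is proved. ∎

## 8. Proof of Theorems 1 and 2

For a function $F$ of $z$, write $\eta=|\operatorname{Im}z|$ and $\|F\|_{L^2}$ for the norm in probability. On the circle of radius $\eta/2$ about $z$, the function $n$ changes by at most an absolute factor. The oscillation of $L$ on this circle is $O(N)$, by (2.5). The martingales are analytic in $z$, and by Lemma 4(i) their brackets are bounded by a fixed power of $N$. The exceptional events of Proposition 3 therefore contribute negligibly to moments.

Cauchy's formula and Minkowski's inequality give, for $n_*\ge C_1\ell^4$ with $C_1$ absolute,

$$\begin{aligned}\|\partial L-\partial b-\partial M\|_{L^2}&\lesssim\frac{\ell^4}{n\eta},\\ \mathbb E\Big|[\partial M(z),\partial M(z')]-\frac2\beta\partial_z\partial_{z'}C\Big|&\lesssim\frac{\ell^4}{n_*\eta\eta'}.\end{aligned}\tag{8.1}$$

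By (2.4), $\|\partial M\|_{L^2}\lesssim1/\eta$. The covariance of two martingales is their expected bracket. Together with (2.5), this proves Theorem 1.

For Theorem 2 we also need a bound where $n$ is small:

$$\|\partial L(z)\|_{L^2}\lesssim\ell^4/\eta\qquad\text{for all }z\notin\mathbb R.\tag{8.2}$$

Suppose that $n(E+i\eta)<C_1\ell^4$, and choose $z_1=E+i\eta_1$ with $n(z_1)=C_1\ell^4$. Let $\nu$ be defined like $n$, with the eigenvalue counting measure in place of $N\mu$. Both functions increase with the height. Hence

$$|\partial^2L(E+is)|\le(\nu+n)(z_1)/s^2\qquad(s\le\eta_1).$$

Moreover $|\nu-n|(z_1)\le\eta_1|\partial L(z_1)|$. Integrating in $s$ gives

$$\eta|\partial L(z)|\le2\eta_1|\partial L(z_1)|+2n(z_1),$$

and (8.2) follows from (8.1).

Let $f$ be adapted to a single point. After an affine change this point is $i$, and we write $n=n(i)$. The Cauchy–Pompeiu formula gives

$$X:=\operatorname{Tr}f(H)-N\int f\,d\mu=-\frac1\pi\int\bar\partial\tilde f\;\partial L\;d^2z.$$

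On the support of $\tilde f$ we have $|\bar\partial\tilde f(x+is)|\lesssim s^2$ and $n(x+is)\ge s^2n/3$.

Put $s_0^2=3C_1\ell^4/n$. By (8.2), the strip $|s|<s_0$ contributes $O(\ell^8/n)$ to $X$ in $L^1$. By (2.4), it contributes $O(\ell^4/n)$ to $m(f)$ and $\mathcal V(f)$. Outside the strip we integrate (8.1), losing at most the factor $\log(1/s_0)\lesssim\ell$. We obtain a real continuous martingale $M_f$ with

$$\mathbb E|X-m(f)-M_f|+\mathbb E\big|[M_f]-\mathcal V(f)\big|\lesssim\ell^8/n.\tag{8.3}$$

For a sum of $k$ adapted functions, add the martingales. The mixed brackets are estimated in the same way, and the right side of (8.3) becomes $k^2\ell^8/n_*$.

Write $M_f=\mathcal B([M_f])$ for a standard Brownian motion $\mathcal B$. Itô's formula and optional stopping give

$$\big|\mathbb E\,\Phi(m+\mathcal B([M_f]))-\mathbb E\,\Phi(m+\mathcal B(\mathcal V))\big|\le\tfrac12\,\mathbb E\big|[M_f]-\mathcal V\big|.$$

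With (8.3), this proves Theorem 2. ∎

## 9. Short distance behaviour

What remains is to evaluate (1.3) on small scales. We begin with the bulk, and allow the spectrum of $\varphi$ to be random.

**Corollary 8.** *Let $\varphi$ have any conjugation-invariant law. Suppose that $\mu_{H_0}\to\mu_1$ weakly and $\mu_\varphi\to\mu_2$ weakly in probability, where $\mu_1,\mu_2$ are deterministic and one of them has at least three points in its support. Suppose that their two subordination functions have limits in $\mathbb C^+$ at $E+i0$.*

*Let $f(x)=f_0((x-E)/\eta_N)$ with $f_0\in C_c^3$, where $\eta_N\to0$ and $N\eta_N/(\log N)^8\to\infty$. Then $\operatorname{Tr}f(H)-N\int f\,d(\mu_{H_0}\boxplus\mu_\varphi)$ converges in law to a centred Gaussian variable of variance*

$$\frac1{2\beta\pi^2}\iint\Big(\frac{f_0(x)-f_0(x')}{x-x'}\Big)^2dx\,dx'.$$

*Proof.* By conditioning and passing to subsequences, we may take $B$ deterministic. For a probability measure $\lambda$ with Green's function $G_\lambda$, let $h_\lambda(\omega)=1/G_\lambda(\omega)-\omega$. Then $\omega_1(z)$ is the unique fixed point in $\mathbb C^+$ of

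$$\omega\mapsto z+h_{\mu_B}\big(z+h_{\mu_{H_0}}(\omega)\big).$$

The derivative of this map at the fixed point is $\Gamma(z,z)$.

At $z=E$ the limiting map has a fixed point in $\mathbb C^+$. It is not an automorphism, because $h_\lambda$ is one only when $\lambda$ is carried by two points. Its derivative at the fixed point therefore has modulus less than 1. By the implicit function theorem, for large $N$ the $\omega_j$ extend analytically to a fixed disc about $E$. Their values lie in a compact subset of $\mathbb C^+$, and $|\Gamma|\le1-c$ for two points on the same side of the real axis.

Hence $n(E+i\eta_N)\asymp N\eta_N$ and $\partial b=O(1)$. Also $\partial_z\partial_{z'}C$ equals $-(z-z')^{-2}+O(1)$ on opposite sides of the axis, and is $O(1)$ on the same side. The bounded terms contribute $O(\eta_N)$ to (1.4). Stokes' formula turns the double pole into the stated variance, and Theorem 2 applies. ∎

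This is the universal double pole of [1]. It requires no bound on the matrices and no rate of convergence of their spectra.

**Corollary 9.** *Let $H_0$ and $B$ be deterministic, and suppose that $n(E_N+i\eta_N)/(\log N)^8\to\infty$. Suppose that, after real affine normalizations, the three functions $\omega_j(E_N+\eta_N\zeta)$ converge locally uniformly to the same injective map $\Omega:\mathbb C^+\to\mathbb C^+$.*

*Let $f(x)=f_0((x-E_N)/\eta_N)$ with $f_0\in C_c^3$. Then $\operatorname{Tr}f(H)-N\int f\,d\mu$ has a Gaussian limit. Its mean and variance are given by (1.4) for $f_0$, with $C$ replaced by*

$$\log\frac{\Omega(\zeta)-\Omega(\zeta')}{\zeta-\zeta'}.$$

*Proof.* Affine normalizations do not change the derivatives of (1.3). These derivatives converge pointwise and are dominated by (2.4). Apply Theorem 2. ∎

The square-root edge corresponds to $\Omega(\zeta)=\zeta^{1/2}$, and the cusp to $\Omega(\zeta)=e^{i\pi/3}\zeta^{1/3}$.

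## 10. Discussion

(1) Theorems 1 and 2 are conditional on the spectrum of $\varphi$. Averaging over that spectrum adds the fluctuation of the centring $NG(z)$. For fixed $z,z'$ this contribution is known [4], and it accounts for the extra factor found in [1].

To see this, take $\beta=2$ and the weight $\exp[-N\operatorname{Tr}(\varphi^2/2+g\varphi^4)]$ with $g\ge0$. Define $\alpha$ and $p$ by $12g\alpha^4+\alpha^2=1$ and $\omega_2=1/p+\alpha^2p$, with $|\alpha p|<1$. In the limit, $G=p+4g\alpha^6p^3$. Adding the one-matrix kernel $-\log(1-\alpha^2pp')$ of [15] to (1.3) gives, up to functions of a single variable,

$$\log\frac{\omega_1-\omega_1'}{z-z'}-\log\big[1+4g\alpha^6(p^2+pp'+p'^2)\big].$$

To first order in $g$, the mixed derivative agrees with Eq. (6.9) of [1].

(2) The exponents of $\log N$ are presumably not optimal. We do not treat windows with a bounded number of levels, or test functions at the critical regularity $H^{1/2}$.

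## Appendix A: Derivation of the equations of motion

Let $\delta$ be the derivative along the conjugation of $T$ by $e^{isW}$, for a fixed Hermitian matrix $W$. The generator of the motion is $\frac12\sum_k\delta^2$, with $W=W_k$.

From $\delta\mathcal D=i[\Pi W,\mathcal D]$, $\delta\mathcal G=(1+u\mathcal G\sigma)\,\delta\mathcal D\,(1+u\sigma\mathcal G)$ and $[\sigma,\Pi]=J$, we get

$$\delta\mathcal G=i(E_LW\mathcal G-\mathcal GW\Pi)=i(\Pi W\mathcal G-\mathcal GWE_R),\qquad\delta L_t=-iu\operatorname{Tr}(\mathcal GJW).\tag{A.1}$$

Differentiate once more, and use (4.1), $[J,\Pi]=\sigma$ and $\mathfrak gJ\mathfrak g=(\det\mathfrak g)J$. This gives

$$\frac12\sum_k\delta^2\mathcal G=-\frac12(\Pi\mathcal G+\mathcal G\Pi)-\frac u2\,\mathcal G\sigma\mathcal G+E_L\mathfrak gE_R,\tag{A.2}$$

$$\frac12\sum_k\delta^2L_t=\frac u2\operatorname{Tr}(\mathcal G\sigma)-u^2N\det\mathfrak g.\tag{A.3}$$

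We have $\partial_u\mathcal G=\mathcal G\sigma\mathcal G$ and $\partial_uL_t=-\operatorname{Tr}(\mathcal G\sigma)$. The choice $\dot u=u/2$ therefore cancels the terms containing $\sigma$ in (A.2) and (A.3). This proves (4.3). Taking block traces proves (4.4), because

$$\Pi X\Pi-\tfrac12(\Pi X+X\Pi)=-\tfrac12\mathcal O(X).\tag{A.4}$$

For $\mathcal K$ we also need the cross variation. Use the first form of (A.1) for $\mathcal G$ and the second for $\mathcal G'$:

$$\sum_k\delta\mathcal G\,X\,\delta\mathcal G'=E_L\mathcal K(X)E_R'+\mathcal G\Pi X\Pi\mathcal G'-E_L\mathfrak gX\Pi\mathcal G'-\mathcal G\Pi X\mathfrak g'E_R'.$$

Add the drifts of the two factors, apply $\langle\cdot\rangle$, and use (A.4) twice. The result is (4.5) and (4.6).
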